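\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\one}{\mathbf 1}
\newcommand{\Law}{\mathsf L}
\newcommand{\Hc}{\mathcal H}
\newcommand{\inj}{\mathrm{inj}}

\title{Identifying Graphs via Random Walks in Random Scenery:\\ A Sharp Threshold at Window Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks that read a graph through random walks can identify it when the encoding of each step grows with the graph. Implementations instead compare each node with only the previous $s$ nodes of the walk. We ask how much extra information such a model needs, supplied as independent random colors from a palette of size $q$ on the nodes and edges. The answer changes abruptly between $s=3$ and $s=4$.
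(1) For $s\ge4$, one palette of constant size makes a single averaged sequence layer universal on connected graphs of every size, without message passing.
(2) For $s\le3$, no finite palette suffices: for every $q$, two non-isomorphic connected graphs produce observations with exactly the same law. In particular, a finite graph is not determined by its random walk in random scenery.
(3) With no window at all, $O(\log n)$ colors determine every graph on $n$ nodes.
For $s\le 3$, the optimal number of random bits per color is $\Theta(\log\log n)$ for injectivity and $\Theta(\log n)$ for universality.
\end{abstract}

\section{Introduction}
A random walk turns a graph into a sequence, and modern sequence models can read very long sequences. NeuralWalker \cite{csb} builds on this observation. Following CRaWl \cite{crawl}, it records at each step whether the current node equals, or is adjacent to, each of the previous $s$ nodes. Chen, Schulz and Borgwardt prove that the distribution of these records determines the graph when the window $s$ is as long as the walk.

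That assumption removes the need for long-range inference, because the encoding already lists every coincidence in the walk. It also makes the record of a walk of length $\ell$ quadratic in $\ell$. The experiments of \cite{csb} lie in another regime, for example $s=8$ and $\ell=1000$. A fixed window alone cannot identify graphs, since all long cycles look alike through it. Distinct node identifiers repair this, but their length again grows with the graph. We therefore ask whether \emph{a long sequence of tokens from one fixed alphabet} can identify every graph.

We use the simplest source of symmetry breaking, a random scenery. Every node and edge receives an independent color from a palette of size $q$ and keeps it throughout the walk. For constant $q$, each color occurs all over the graph. The reader has to infer from long-range dependencies whether it has seen a node before.

We obtain three results. i) Window four and a constant palette give universality on all connected graphs. ii) Window three fails for every palette, even at separating two connected graphs. iii) Without any window, $\log_2(Kn)+7$ colors suffice to fit arbitrary targets on any $K$ connected graphs with at most $n$ nodes. Together they determine, up to constant factors and for every fixed window, the number of bits needed for injectivity and for universality.

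\section{Related Work}
\paragraph{Random walks for graph learning.}
Micali and Zhu \cite{mz} reconstruct neighborhoods from walks that report all revisits. Universality and injectivity theorems for walk networks likewise use records from which the visited subgraph can be read off \cite{csb,kim,ito,wander}. Limits of bounded windows without random colors appear in \cite{crawl}. To our knowledge, no earlier theorem gives universality from ordinary random walks with a token alphabet independent of the graph.

\paragraph{Random features.}
Random node features make message passing universal by acting as identifiers \cite{abboud,sato}; see \cite{gonon} for approximation rates. Nerem et al.\ \cite{nerem} study fixed palettes for message passing and show that exponentially many trials can be necessary. Our model has no message passing. Our negative result is an exact equality of laws, which no number of trials overcomes.

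\paragraph{Random walks in random scenery.}
The classical questions fix the graph and ask about the scenery or the ergodic properties of the color record \cite{bk,hs}. Gross and Grupel \cite{gg} construct indistinguishable sceneries on the hypercube. Here the scenery is averaged out and the graph is unknown. Benjamini et al.\ \cite{bat} study what the return times to one marked node reveal about a graph.

\paragraph{Proof techniques.}
Transferring linear identities between graphs through inner products is standard for homomorphism counts \cite{grs}. Our comparison of $2^p$ subsets with the number of embeddings is in the spirit of M\"uller's work on edge reconstruction \cite{muller}. The connected counterexample uses a parity twist, as in \cite{cfi}, and the classical vanishing of alternating forms on dependent vectors.

\section{Walk Models with Random Scenery}
\subsection{Notation}
Graphs are finite and simple, with no attributes and no isolated nodes. We write $d(v)$ for the degree of $v$, $\one_X$ for the indicator vector of a set $X$, and $e_v=\one_{\{v\}}$. As in the theory of \cite{csb}, $(w_0,w_1,\dots)$ is the simple random walk with a uniform starting node.

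\subsection{Sampler and Encodings}
A \emph{scenery} on $G=(V,E)$ is a map $\xi:V\cup E\to\{0,\dots,q-1\}$. For a window size $s\ge0$, the token $Y_i$ consists of the colors $\xi(w_i)$ and $\xi(w_{i-1}w_i)$ and the bits
\[
[w_i=w_{i-j}],\qquad [w_iw_{i-j}\in E],\qquad 1\le j\le s.
\]
Entries that refer to negative times are omitted. Let $\Law_G$ be the law of $(Y_i)_{i\ge0}$ when $\xi$ is uniform and independent of the walk. For $s=0$ this is the color record of a random walk in random scenery.

\subsection{Model}
One sequence layer followed by average pooling computes, in the limit of many samples,
\[
g_{f,\ell}(G)=\mathbb E\, f(Y_0,\dots,Y_\ell).
\]
This is the function analyzed in \cite{csb}, with the scenery included in the expectation. The domain of $f$ is finite, so any universal sequence model approximates $f$ arbitrarily well.

\begin{definition}[Interpolation]
Let $\Hc$ be a finite family of pairwise non-isomorphic connected graphs. The pair $(s,q)$ \emph{interpolates} $\Hc$ if, for some $\ell$, every function $\Hc\to\mathbb R$ equals $g_{f,\ell}$ for some $f$.
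\end{definition}

\section{Theoretical Results}
All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Universality at window four]\label{thm:four}
If $s\ge4$ and $q\ge2^{20}$, then $(s,q)$ interpolates every finite family of connected graphs. Of the window, only the bits $[w_i=w_{i-2}]$ and $[w_i=w_{i-4}]$ are needed.
\end{theorem}

The colors around a node of degree $d$ can store a name of order $\log d$ bits. With window four, the walk can read the name of a neighbor and recognize its return. Such names are far from unique. We group nodes by the scale of their degree and use a spanning tree compatible with all scales. Names then identify the attachments of small pieces, while large pieces have room for marks of their own.

With a shorter window, the walk loses its position when it explores beyond a neighbor of high degree. No fixed palette compensates for this.

\begin{theorem}[Failure below window four]\label{thm:lower}
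There is an absolute constant $c$ such that the following hold for all $s\le3$ and $q\ge1$, with $u=cq^{42}$.
\begin{itemize}
\item[(a)] Some family of at most $2^u$ connected graphs, each with at most $u$ nodes, is not interpolated.
\item[(b)] There are non-isomorphic graphs $G,H$ of equal order at most $2^u$ with $\Law_G=\Law_H$.
\item[(c)] There are non-isomorphic \emph{connected} graphs $G,H$ of equal order at most $2^{2^u}$ with $\Law_G=\Law_H$.
\end{itemize}
\end{theorem}

These equalities hold for walks of infinite length. They persist if only nodes or only edges are colored. The counterexamples have to be large, because a slowly growing palette suffices even without a window.

\begin{theorem}[Interpolation without a window]\label{thm:log}
Let $\Hc$ consist of $K$ connected graphs with at most $n$ nodes each. If $q\ge\lceil\log_2(Kn)\rceil+6$, then $(s,q)$ interpolates $\Hc$ for every $s\ge0$.
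\end{theorem}

\begin{corollary}[Bits per color]\label{cor:bits}
For a fixed window $s$ and graphs with at most $n$ nodes, the least value of $\log_2q$ that achieves each task is as follows.
\begin{center}\upshape
\begin{tabular}{lcc}\toprule
Task & $s\le3$ & $s\ge4$\\\midrule
Represent every function of connected graphs & $\Theta(\log n)$ & $O(1)$\\
Separate all graphs of equal order & $\Theta(\log\log n)$ & $O(1)$\\
Separate all connected graphs & $\Omega(\log\log\log n)$, $O(\log\log n)$ & $O(1)$\\\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\section{Conclusion}
A long-range reader does not need encodings that grow with the graph. Constantly many random bits and a window of four suffice, and four is the least window for which this is true. Below that threshold, the cost of separating graphs is exponentially smaller than the cost of representing all functions of them.

\paragraph{Limitations.}
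Like the injectivity theorem of \cite{csb}, our results concern exact expectations. We prove no polynomial bound on the walk length or the number of samples, and the constants are not optimized. The positive results use edge colors and simple random walks. We leave open their analogues for node colors alone and for non-backtracking walks, as well as the gap in the last row of Corollary~\ref{cor:bits}.

\appendix
\begin{center}{\huge Appendix}\end{center}
Section~\ref{app:background} collects two tools. Section~\ref{app:proofs} proves the results in the order stated.

\section{Background}\label{app:background}
\subsection{Profiles}
The linear relations among the laws of $(Y_0,\dots,Y_\ell)$, for $G\in\Hc$, form subspaces of $\mathbb R^{\Hc}$ that decrease with $\ell$. They eventually equal the space of relations among the $\Law_G$. Hence \emph{$(s,q)$ interpolates $\Hc$ if and only if the laws $\Law_G$, $G\in\Hc$, are linearly independent.}

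Fix a connected graph and a scenery. By the ergodic theorem for finite irreducible Markov chains, every finite token word almost surely has a limiting frequency, equal to its probability under the stationary walk. We call this list of frequencies the \emph{profile} of $(G,\xi)$. It is a measurable function of the token sequence, and for any measurable set $\mathcal S$ of profiles,
\begin{equation}\label{eq:profile}
\Law_G(\text{profile}\in\mathcal S)=q^{-|V|-|E|}\,\#\{\xi:\text{the profile of }(G,\xi)\text{ lies in }\mathcal S\}.
\end{equation}

\subsection{Spanning Trees of Small Degree}
\begin{theorem}[Win \cite{win}]\label{thm:win}
Let $Q$ be a connected graph and $\Delta\ge3$ an integer. If $Q-S$ has at most $(\Delta-2)|S|+2$ components for every node set $S$, then $Q$ has a spanning tree of maximum degree at most $\Delta$.
\end{theorem}

\section{Proofs of the Theoretical Results}\label{app:proofs}
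\subsection{Universality at Window Four}
For a colored graph, let $\chi_1(v)$ consist of $\xi(v)$ and the multiset of colors of the edges at $v$. Let the \emph{label} $\chi_2(v)$ consist of $\chi_1(v)$ and the multiset of pairs $(\xi(vu),\chi_1(u))$ over neighbors $u$. Let $A_a$ be the adjacency matrix of the edges of color $a$, and let $\Pi_\tau$ be the coordinate projection onto the nodes with label $\tau$. An \emph{expression} is a noncommutative polynomial in the symbols $A_a,\Pi_\tau$. It can be evaluated in any graph with node labels and edge colors.

\begin{lemma}\label{lem:probe}
If two colored connected graphs have the same profile for $s=4$, then $\one^\top p\,\one/|E|$ is the same in both, for every expression $p$.
\end{lemma}
\begin{proof}
Consider a condition on a walk segment of fixed length that refers only to its colors and to equalities between its nodes two or four steps apart. Associate with it the matrix whose $(v,v')$ entry is the probability that the segment started at $v$ satisfies the condition and ends at $v'$. Call a linear combination of these matrices, with the same coefficients in both graphs, \emph{observable}. By concatenation, observable matrices form an algebra. It contains the projections onto node colors and the matrices $\mathrm{diag}(d)^{-1}A_a$. For observable $M$, the profile determines $d^\top M\one/(2|E|)$.

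For $k_1,\dots,k_t\ge1$, take the condition that the segment has the form
\[
(v\,u\,x_1\,u)^{k_1}\cdots(v\,u\,x_t\,u)^{k_t}\,v
\]
with $\xi(vu)=a$, $\xi(u)=b$ and $\xi(ux_i)=a_i$. Its matrix is diagonal, with entries
\[
\sum_{u:\,\xi(vu)=a,\ \xi(u)=b}\ \prod_{i=1}^t\ \sum_{x:\,\xi(ux)=a_i}\bigl(d(v)d(u)^2d(x)\bigr)^{-k_i}.
\]
Some polynomial without constant term equals $1$ at all values $1/(d(v)d(u)^2d(x))$ occurring in the two graphs. Combining the exponents $k_i$ accordingly replaces the $i$th inner sum by the number of edges of color $a_i$ at $u$. These numbers are not all zero, so a second interpolation gives any function of them. Thus the diagonal matrix counting the neighbors $u$ of $v$ with given $(\xi(vu),\chi_1(u))$ is observable. Polynomials in these matrices and the node color projections give all $\Pi_\tau$. They therefore give $\mathrm{diag}(d)^{\pm1}$ and all $A_a$, and the claim follows.
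\end{proof}

\paragraph{Blocks.}
Let $G$ be connected and put $t_j=2^{2^j}$. The \emph{level} of $v$ is the least $j\ge0$ with $d(v)\le t_j$. Let $G_j$ be induced by the nodes of level at most $j$. A \emph{block} is a component of some $G_j$. Its level is the largest level of its nodes, and its \emph{hubs} are its nodes of that level. Removing the hubs leaves blocks of lower level, its \emph{children}.

Extend a spanning forest of $G_0$ to one of $G_1$, and so on. This gives a spanning tree $T$ in which every block induces a subtree. Root $T$ anywhere, and call the topmost node of a block its \emph{root}. A child $C$ of a block $B$ either contains the root of $B$, or the parent of its root is a hub $h$ of $B$. In the second case $C$ \emph{hangs from} $h$. It is then \emph{large} if $|C|\ge t_j^2$, where $j$ is the level of $h$, and \emph{small} otherwise.

\begin{lemma}\label{lem:scenery}
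There is a scenery with at most $2^{20}$ colors that records the edges of $T$, the depths modulo $3$ and a set of marked nodes, and has the following properties.
\begin{itemize}
\item[(S1)] Large blocks hanging from the same hub contain different numbers of marked nodes.
\item[(S2)] Distinct nodes of level $j$ with a common neighbor of level at most $j$ have different $\chi_1$.
\item[(S3)] For each hub $h$, the map $\chi_1$ is injective on the set of all outside neighbors of small blocks hanging from $h$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Marks.} In increasing order of $j$, reserve $t_j$ previously unreserved nodes in each large block $C$ hanging from a hub of level $j$. For a given level $i$ these blocks are disjoint. So the reservations of all levels $i\le j$ take at most $|C|\sum_{i\ge1}1/t_i<|C|$ nodes of $C$, and there is room.

A hub with $g$ large blocks will mark exactly $\binom g2$ of their reserved nodes. Process hubs in decreasing order of level. When we reach $h$, the final number of marks that other hubs put in each of its large blocks $C$ is already known. Hubs of higher level have placed theirs, and other hubs of the same level place none in $C$. A hub of lower level places its fixed total entirely inside or entirely outside $C$. Sort the blocks of $h$ by this number and add $0,1,\dots,g-1$ marks in that order. This gives (S1).

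\emph{Names.} Nodes of different levels already differ in $\chi_1$. A node $y$ of level $j$ must differ from at most $t_j^2$ nodes for (S2). For (S3) it must differ from at most $jt_j^5$ nodes. Indeed, a neighbor of $y$ and the level of $h$ determine $h$, and then we choose a small block, a node in it and a neighbor of that node. In total $y$ has fewer than $t_j^6$ conflicts.

Take a maximum cut, so that each node $v$ lies on $k\ge d(v)/2$ cut edges. Each cut edge carries two symbols from an alphabet of size $512$, one for each side. The \emph{name} of $v$ is the multiset of its own symbols. There are $\binom{k+511}{k}\ge t_j^6$ possible names. For $j=0,1,2,3$ this follows from $k\ge1,2,3,9$, respectively. For $j\ge4$ we have $k\ge24$ and
\[
\binom{k+511}{k}\ge\Bigl(\frac{k+511}{24}\Bigr)^{24}\ge(2k)^{12}\ge t_j^6.
\]
Choose names greedily to avoid all conflicts. The color of a node records its side, its depth modulo $3$ and its mark. The color of an edge records membership in $T$ and its two symbols, if any. This uses at most $2(512^2+1)$ colors, and $\chi_1$ determines the name.
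\end{proof}

The label of a node shows whether it has a parent in $T$, and the level of that parent. Moving from nodes to their children in $T$ is an expression.

Regard a block $B$ as an induced subgraph with its edge colors and with the labels $\chi_2$ computed in the whole graph. Isomorphisms of blocks must preserve both, and so preserve the root $\rho$. The \emph{series} of $B$ is the map $p\mapsto e_\rho^\top p\,e_\rho$, with expressions evaluated in $B$.

\begin{lemma}\label{lem:blocks}
Color $G$ as in Lemma~\ref{lem:scenery}. Let $H$ be a colored graph whose colors encode, in the same way, a rooted spanning tree in which every block of $H$ induces a subtree. Then for every block $B$ of $G$:
\begin{itemize}
\item[(a)] every block $B'$ of $G$ or $H$ with the same series is isomorphic to $B$;
\item[(b)] $B$ has a partition into \emph{cells} with indicators of the form $p\,e_\rho$, such that the nodes of a cell have the same label and the same neighbors outside $B$.
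\end{itemize}
\end{lemma}
\begin{proof}
We use induction on the level $j$ of $B$. Fix $B'$ as in (a), with root $\rho'$; for (b) we may take $B'=B$. Blocks are connected, so the series determines which labels occur. Hence $B'$ also has level $j$.

Call $X\subseteq B$ and $X'\subseteq B'$ \emph{matched} if one expression $p$ gives $p\,e_\rho=\one_X$ and $p\,e_{\rho'}=\one_{X'}$. The generators are symmetric matrices, so equality of the series preserves all inner products of such vectors. Matched sets therefore have equal sizes, label counts, intersection sizes and edge counts between them. The two roots are matched.

For an expression $p$, let $p^\downarrow$ be obtained by restricting every factor to levels below $j$. It acts as $p$ on each child block separately. Let $R$ project onto the roots of child blocks, which are recognizable from their labels. Each child has one root, so $Rp^\downarrow R$ is diagonal and lists the values at $p$ of the children's series. By interpolation, for each child $C$ of $B$ there is an expression $Z_C$ that, in both $B$ and $B'$, projects onto the roots of the children with the same series as $C$.

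We now descend $T$ and construct matched cells by two rules.

\emph{From a hub to its blocks.} Suppose the hubs $\{h\}$ and $\{h'\}$ are matched and $C$ hangs from $h$. The \emph{family} of $C$ consists of all blocks hanging from $h$ with the same series as $C$. One step down the tree followed by $Z_C$ matches their roots with those of the corresponding family at $h'$. If $\rho$ is not a hub, the child containing $\rho$ forms a family by itself, corresponding to the child containing $\rho'$. These two children have the same series.

By induction, all members of corresponding families are isomorphic to $C$. Let $p_1,p_2,\dots$ define the cells of $C$. Applying $p_i^\downarrow$ to the matched sets of roots matches the unions of the $i$th cells over the two families. We make each such union a cell of $B$.

All nodes of this cell have the same label and the same neighbors outside their own child block. For a family with one member, this is the induction hypothesis. A family with several members consists of small blocks by (S1). The outside neighbors of a node are then its neighbors of level at least $j$. Its label lists their values of $\chi_1$, and these identify them by (S3).

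\emph{From a cell to a hub.} Let $h\ne\rho$ be a hub whose parent lies in a cell $X$, already matched with $X'$. Every node of $X$ is adjacent to $h$. By (S2), it has no other neighbor with the same $\chi_1$. Hence
\[
\Pi_{\chi_2(h)}\sum_aA_a\one_X=|X|\,e_h.
\]
The same operation on $\one_{X'}$ gives a nonnegative vector of Euclidean norm $|X|$. Its entries sum to at most $|X|$, because $X'$ has the same size and label as $X$. So it equals $|X|\,e_{h'}$ for some $h'$. We make $\{h\}$ a cell, matched with $\{h'\}$.

These rules partition $B$ and prove (b). For $j=0$ only the second rule is used, which starts the induction. The matched cells in $B'$ are disjoint. Their union spans as many edges as $B$ and, by the labels, has the same sum of degrees within the block. No edge of $B'$ leaves the union, so it is all of $B'$.

Map hubs to their matches. Pair the members of corresponding families arbitrarily and map them by isomorphisms, which preserve cells. There are no edges between different children. A hub of $B$ is adjacent to all or none of each cell, and the edge counts force the same in $B'$. By (S2), the label of a node determines the color of its edge to a hub. The map is therefore an isomorphism.
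\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Suppose there is a nontrivial linear relation among the laws. Among the graphs with nonzero coefficient, choose $G$ with the most edges. Subject to this, minimize the total number of components of $G_0,\dots,G_J$, where $J$ bounds all levels in the family. Color $G$ by Lemma~\ref{lem:scenery}. Suppose a graph $H$ with nonzero coefficient has a scenery with the same profile.

Exactly one node of $G$ has no parent. By Lemma~\ref{lem:probe}, $H$ has $|E(H)|/|E(G)|$ such nodes. This positive integer is at most $1$. Hence the edge numbers agree, and so do all values $\one^\top p\,\one$. In particular, each label occurs equally often in $G$ and $H$, so every other node of $H$ has exactly one parent. The numbers of nodes reaching the root in exactly $i$ parent steps also agree. Thus the colors of $H$ encode a rooted spanning tree $T'$.

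The components of the forest induced by $T'$ on $H_j$ are counted by the nodes of level at most $j$ without a parent of level at most $j$. By the label counts, their number equals the number of components of $G_j$. So $H_j$ has at most as many components as $G_j$. The choice of $G$ forces equality for all $j$, which means that every block of $H$ induces a subtree of $T'$.

The whole graphs $G$ and $H$ are blocks. They have the same series, since the indicator of the root is a label projection of $\one$. Lemma~\ref{lem:blocks} gives $H\cong G$. By \eqref{eq:profile}, the chosen profile has positive probability under $\Law_G$ and probability zero under every other law in the relation. This is a contradiction.
\end{proof}

\subsection{Failure Below Window Four}
Let $r=c_0q^{14}$ for a sufficiently large absolute integer $c_0$. For a set of $\lfloor\binom r3/2\rfloor$ triples in $\{1,\dots,r\}$, define a \emph{gadget} as follows. Start with \emph{terminals} $1,\dots,r$ and a root $o$ adjacent to all of them. For each triple, add a \emph{spider}: a new center joined to the three terminals by new paths of length two. Finally, add pendant edges until every terminal has degree $r^2$.

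All gadgets have the same numbers of nodes and edges, each at most $2r^3$, and have girth at least six. A gadget determines its set of triples up to a permutation of the terminals. Put $D=2^{\lceil r^3/20\rceil}$. The number of non-isomorphic gadgets is at least
\[
\frac{2^{\binom r3}}{\bigl(\binom r3+1\bigr)\,r!}\ge D^2.
\]

Order the ends of each spider increasingly. Including its ends, a spider has $q^{13}$ possible colorings. The \emph{summary} of a colored gadget records:
\begin{itemize}
\item the colors of the root, the terminals and the edges between them;
\item the number of pendant edges at each terminal with given edge and leaf colors;
\item for all $i,j\in\{1,2,3\}$, terminals $x,y$ and colorings $\alpha$, the number of spiders colored $\alpha$ whose $i$th end is $x$ and whose $j$th end is $y$.
\end{itemize}
There are $2^{O(q^{13}r^2\log r)}\le D$ summaries.

\begin{lemma}\label{lem:summary}
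Let $s\le3$. Suppose a colored graph of girth at least five contains a gadget that meets the rest of the graph only at its root. Replacing it by a colored gadget with the same summary does not change the law of the tokens.
\end{lemma}
\begin{proof}
There are no triangles or four-cycles. So $w_i$ is adjacent to $w_{i-3}$ exactly when $w_i=w_{i-2}$ or $w_{i-1}=w_{i-3}$, and the window records nothing beyond backtracking. By inclusion--exclusion, it suffices to consider the following events. The colors of a walk of length $\ell\ge1$ spell a given word, and $w_{i+1}=w_{i-1}$ for all $i$ in a given set $I$.

Partition the edges into pieces: the spiders, the pendant edges, and one piece containing everything else. Pieces meet only at terminals, and the last piece is unchanged by the replacement. Cut each walk in the event at all times $0<i<\ell$ such that $i\notin I$ and $w_i$ is a terminal. Each segment stays in one piece, and no backtracking condition links two segments.

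For fixed cut times and terminals at those times, the probability therefore factors over the segments. Each factor is a sum over pieces, with at most two endpoints prescribed. All terminals have degree $r^2$. So the contribution of a spider between its $i$th and $j$th ends depends only on its coloring, and likewise when an endpoint is free. The summary thus determines each factor. The initial weight $1/|V|$ is also unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For a gadget $\Gamma$, let $\Phi_\Gamma\in\mathbb R^D$ be the distribution of its summary under a uniform scenery. By Lemma~\ref{lem:summary}, $\Law_\Gamma$ is a fixed linear function of $\Phi_\Gamma$. Any $D+1$ gadgets therefore have dependent laws, which proves (a).

The entries of $\Phi_\Gamma$ are multiples of $q^{-4r^3}$. Fix $D^2$ non-isomorphic gadgets. The sums of their vectors over subsets take at most $(D^2q^{4r^3}+1)^D<2^{D^2}$ values. So two distinct subsets have equal sums. They have equal cardinalities, because each vector sums to one. Their disjoint unions prove (b).

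For (c), let $N=D+1$ and build a frame on \emph{sites} $1,\dots,N$. For every even permutation $\pi$, add a \emph{comb}: a path $p_0,\dots,p_N$ and, for each $i\ge1$, a new node adjacent to $p_i$ and to site $\pi(i)$. Every even permutation of the sites extends to an automorphism of the frame. Choose non-isomorphic gadgets $\Gamma_1,\dots,\Gamma_N$. Form $G$ by identifying the root of $\Gamma_i$ with site $i$, and form $H$ by exchanging $\Gamma_1$ and $\Gamma_2$. Both graphs are connected, have girth at least six, and have the same order $2^{O(N\log N)}$.

The sites are the nodes of maximum degree. After their removal, the combs are the components without terminals. An isomorphism $G\to H$ must therefore map gadgets to gadgets, so it acts on the sites as the transposition $(1\,2)$. It must also map combs to combs. Each comb orders the sites by distance, through the comb, from its unique leaf $p_0$. The transposition turns these even orderings into odd ones. Hence $G\not\cong H$.

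Apply Lemma~\ref{lem:summary} to one gadget at a time, and average over the colors of the frame outside the sites. The gadgets are colored independently, so
\[
\Law_G=\Lambda(\Phi_{\Gamma_1},\dots,\Phi_{\Gamma_N})
\]
for a multilinear map $\Lambda$ that is invariant under even permutations of its arguments. Consequently
\[
\Lambda(v_1,v_2,v_3,\dots,v_N)-\Lambda(v_2,v_1,v_3,\dots,v_N)
\]
is alternating. It has $N$ arguments in a space of dimension at most $D<N$, so it vanishes. Thus $\Law_G=\Law_H$. All size bounds follow from $r^3=O(q^{42})$.
\end{proof}

\subsection{Interpolation Without a Window}
We prove Theorem~\ref{thm:log}, for which it suffices to take $s=0$. Suppose $\sum_Gc_G\Law_G=0$ is a nontrivial relation. Let $m$ be the largest number of edges of a graph with $c_G\ne0$. Let $\Hc'$ consist of the graphs with $c_G\ne0$ and $m$ edges, and put $a_G=c_Gq^{-|V(G)|-m}$.

\paragraph{An extremal pattern.}
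A \emph{pattern} is a connected graph $F$ with at least one edge and a prescribed value $d(v)\in\{1,\dots,n\}$ at each node. Let $\hom(F,G)$ count the homomorphisms that map each $v$ to a node of degree $d(v)$, and let $\inj(F,G)$ count the injective ones. Put
\[
\delta(F)=\sum_{G\in\Hc'}a_G\,\inj(F,G).
\]
Any member of $\Hc'$, with its true degrees, embeds in no other member and so has $\delta\ne0$. Let $k$ be the least order of a pattern with $\delta\ne0$. Every non-injective homomorphism is an embedding of a smaller quotient pattern. Hence
\begin{equation}\label{eq:hom}
\delta(F)=\sum_{G\in\Hc'}a_G\hom(F,G)\qquad\text{whenever }|V(F)|\le k.
\end{equation}

Consider pairs $(F,T)$ where $F$ has $k$ nodes, $\delta(F)\ne0$, and $T$ is a rooted spanning tree of $F$. Keep those that maximize the sum $h(T)$ of all depths. Such a tree is \emph{normal}: every edge of $F$ joins a node to one of its ancestors. Otherwise, rehanging the shallower end of the edge below the other end would increase $h$. Its root has just one child, since otherwise rerooting at a child with smallest subtree would increase $h$.

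Define the \emph{shape} of a node recursively. It consists of its depth, its value $d$, the set of depths of its adjacent ancestors, and the multiset of shapes of its children. The shape of the root determines $(F,T)$. Order the shapes of each depth, starting with the deepest. First compare the entries other than the multiset, in any fixed order. Then compare multisets by the multiplicity of the largest shape on which they differ. Among the remaining pairs, fix $(F,T)$ with the greatest root shape.

Put two nodes in the same \emph{class} if their paths from the root have the same sequence of shapes. The classes form a rooted tree. Every node of a class $X$ has the same value $d_X$ and the same number $n(X,Y)$ of neighbors in a class $Y$. Let $Q$ be the quotient graph on the classes. Its edges join classes to their ancestors.

\begin{lemma}\label{lem:tough}
For every nonempty set $S$ of classes, $Q-S$ has at most $|S|(1+\log_2(Kn))$ components.
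\end{lemma}
\begin{proof}
At most $|S|$ components contain the parent of a member of $S$. Every other component is closed under taking children. By normality, it consists of one non-root class and all its descendants.

Choose a representative of each class so that parents of representatives are representatives. Let $R$ represent $S$, and let $z_1,\dots,z_p$ represent the tops of these other components. The subtrees $T_i$ rooted at $z_i$ are disjoint, and all their outside neighbors in $F$ lie in $R$. Number them in a preorder of $T$ that visits children in decreasing order of shape. It suffices to show $2^p\le Kn^{|R|}$. Suppose otherwise; in particular $p\ge2$.

For $e\in\{0,1,2\}^p$, form $(F_e,T_e)$ by replacing $T_i$ and its incident edges with $e_i$ copies. For $G\in\Hc'$ and $\varphi:R\to V(G)$, let $x_i(G,\varphi)$ count the extensions of $\varphi$ to $T_i$ that respect its prescribed degrees and its incident edges. Then
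\begin{equation}\label{eq:product}
\sum_{G\in\Hc'}a_G\hom(F_e,G)=\sum_{G,\varphi}\omega(G,\varphi)\prod_ix_i(G,\varphi)^{e_i},
\end{equation}
with weights $\omega$ independent of $e$.

The $2^p$ monomials $x^\alpha$, $\alpha\in\{0,1\}^p$, are functions on at most $Kn^{|R|}$ points, so they satisfy a linear relation. Let $h_i$ be the sum of the depths in $T$ of the nodes of $T_i$. Order the exponents lexicographically by
\[
\Bigl(-\sum_i\alpha_i|T_i|,\ \sum_i\alpha_ih_i,\ \alpha_1,\dots,\alpha_p\Bigr).
\]
The relation expresses some $x^\alpha$ through monomials $x^\beta$ with $\beta>\alpha$. Multiply it by $\omega x^{\one-\alpha}$ and sum. By \eqref{eq:hom}, the left side becomes $\delta(F)\ne0$. So \eqref{eq:product} is nonzero for some $e=\one+\beta-\alpha$.

The pattern $F_e$ has at most $k$ nodes. Hence $\delta(F_e)\ne0$, and it has exactly $k$. Then $h(T_e)\ge h(T)$, so equality holds. It follows that the first index $i$ with $e_i\ne1$ has $e_i=2$.

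We claim that the shape of every proper ancestor $y$ of $z_i$ increases. Let $y'$ be its child towards $z_i$. Any other child of $y$ that is removed, copied or altered is a representative that comes later in the preorder. Distinct representative siblings have distinct shapes, so its old shape is smaller than that of $y'$. Meanwhile $y'$ is either duplicated or, by induction from below, replaced by a greater shape. In both cases the multiset at $y$ increases. Thus the root shape increases, contradicting the choice of $(F,T)$.
\end{proof}

\paragraph{Coloring the pattern.}
By Lemma~\ref{lem:tough} and Theorem~\ref{thm:win}, $Q$ has a spanning tree $U$ of maximum degree at most $\Delta=\lceil\log_2(Kn)\rceil+3$. Color its edges properly with $1,\dots,\Delta$, give the other edges of $Q$ color $\Delta+1$, and pull the colors back to $F$. The root and its child are singleton classes. Recolor the edge between them with the \emph{special} color $\Delta+2$. Give the root color $2$ and the other nodes color $1$. Color $0$ is called blank. This uses $\Delta+3\le q$ colors.

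On any colored graph with prescribed values $d$, define
\[
\langle f,g\rangle=\sum_vd(v)f(v)g(v),\qquad (P_af)(v)=\frac1{d(v)}\sum_{u:\,\xi(uv)=a}f(u)\quad(a\ne0).
\]
The operators $P_a$ and the projections onto node colors are self-adjoint. Call such a graph $F'$, with no blank colors, a \emph{mimic} if $\langle\one,w\one\rangle$ agrees in $F$ and $F'$ for every product $w$ of these operators.

\begin{lemma}\label{lem:mimic}
Every mimic $F'$ is a pattern, and either $\delta(F')=0$ or $F'\cong F$ as patterns.
\end{lemma}
\begin{proof}
Inner products of the vectors $w\one$ agree in $F$ and $F'$, so linear identities among them transfer. In $F$, each class indicator $\one_X$ is a positive multiple of some $w\one$: project onto the root and follow the colors along the path to $X$ in $U$. The corresponding vectors in $F'$ are nonnegative, pairwise orthogonal, and sum to $\one$. They are therefore the indicators of a partition into sets $X'$.

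Put $\kappa(v)=d(v)/d_X$ for $v\in X'$. Comparing norms gives $\sum_{v\in X'}\kappa(v)=|X|$. The identity
\[
\sum_aP_a\one_Y=\sum_X\frac{n(X,Y)}{d_X}\one_X
\]
shows that $v\in X'$ has $\kappa(v)n(X,Y)$ neighbors in $Y'$. We have $n(X,Y)=1$ when $Y$ is the parent class of $X$, and also when $X$ is the root class and $Y$ its child. Thus every $\kappa(v)$ is a positive integer. The root class of $F'$ is a singleton, and every other node has a neighbor in its parent class. So $F'$ is a pattern with at most $k$ nodes.

Suppose $\delta(F')\ne0$. Then $F'$ has exactly $k$ nodes, so $\kappa\equiv1$. The edges to parent classes form a spanning tree $T'$ with $h(T')=h(T)$. This value is maximal, so $T'$ is normal. The neighbors of a node at smaller depths are therefore its ancestors. By induction from the leaves, the nodes of $X'$ have the same shape as those of $X$. Hence $F'\cong F$.
\end{proof}

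\begin{proof}[Proof of Theorem~\ref{thm:log}]
The profile of $(G,\xi)$ shows whether every non-blank edge has non-blank ends. If so, let $F'$ be the subgraph of non-blank nodes and edges, with the degrees in $G$ as prescribed values. For each product $w$, the number $\langle\one,w\one\rangle_{F'}/(2|E(G)|)$ is the stationary probability of an event about the observed colors. It can thus be read from the profile.

Let $\mathcal S$ be the set of profiles that pass the first test and for which these numbers equal $\langle\one,w\one\rangle_F/(2m)$ for all $w$. In such a profile, the special color has frequency $1/m$. No graph in our relation has more than $m$ edges, so only members of $\Hc'$ can realize $\mathcal S$. A scenery on a member of $\Hc'$ realizes it exactly when its non-blank part is a mimic.

Each mimic $F'$ arises from $\inj(F',G)/\mathrm{aut}(F')$ sceneries, where $\mathrm{aut}$ counts automorphisms preserving colors and prescribed values. Evaluating the relation on $\mathcal S$ with \eqref{eq:profile} gives
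\[
0=\sum_{\text{mimics }F'}\frac{\delta(F')}{\mathrm{aut}(F')},
\]
a finite sum over isomorphism classes. Since $F$ is itself a mimic, Lemma~\ref{lem:mimic} shows that the right side is a positive multiple of $\delta(F)\ne0$. This is a contradiction.
\end{proof}

\subsection{Bits per Color}
\begin{proof}[Proof of Corollary~\ref{cor:bits}]
The law of a graph is the mixture of the laws of its components, weighted by their orders. Two non-isomorphic graphs of equal order at most $n$ with equal laws would therefore give a nontrivial relation among at most $n$ connected graphs. Theorem~\ref{thm:four} now gives the column $s\ge4$. For $s\le3$, Theorem~\ref{thm:log} gives the three upper bounds, with $K\le2^{n^2}$, $K\le n$ and $K=2$. Parts (a), (b) and (c) of Theorem~\ref{thm:lower} show that the three tasks require $cq^{42}>n$, $cq^{42}>\log_2n$ and $cq^{42}>\log_2\log_2n$, respectively.
\end{proof}

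\end{document}
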